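\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Records from partial comparisons:\\ the exact range of the strong law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider records in a continuous i.i.d.\ sequence, where each tested observation is compared with a prescribed nonempty set of earlier ones and the expected number of records diverges. Ganesan proved a strong law for the record count when these sets are compatible. We drop compatibility and characterize the sequences of set sizes for which the strong law holds whatever the sets are. For nondecreasing sizes of order \(t^{1-1/(\log\log t)^{\beta}}\), \(\beta>0\), this happens if and only if \(\beta>1\). We also obtain exact integral tests for the upper and lower envelopes that the record count obeys for all choices of sets, and construct examples attaining them. The main tool is that, among all comparison sets of given sizes, a nested reference sample maximizes the record count in convex order.

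\vspace{0.1in} \noindent \textbf{Key words:} Records, partial comparisons, strong law, convex order, integral tests.

\vspace{0.1in} \noindent \textbf{AMS 2020 Subject Classification:} Primary: 60G70, 60F15; Secondary: 60E15.
\end{abstract}

\section{Introduction}\label{intro}
The classical record events of a continuous i.i.d.\ sequence are independent (R\'enyi (1962)), and so their number obeys a strong law. Ganesan (2018) extended both facts to records determined by comparison with only a subset of the past. His comparison sets satisfy a compatibility property, which makes the record events independent.

In this paper we determine how far that strong law can be extended. With arbitrary comparison sets the record events are dependent, and their correlations can have either sign. We find the exact condition on the \emph{sizes} of the sets that forces the strong law (Theorems~\ref{thm_gen} and~\ref{thm_mon}), and we find by how much the law can fail when the sizes are unrestricted (Theorem~\ref{thm_env}).

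\subsection*{Extremal comparison sets}
Let \(\{X_i\}_{i\ge1}\) be i.i.d.\ with a continuous distribution function \(F\). A \emph{system} consists of indices \(n_1<n_2<\cdots\) and nonempty sets \(\cC_t\subseteq\{1,\ldots,n_t-1\}\), all deterministic. We call \(t\) a \emph{test} and \(c_t:=\#\cC_t+1\geq 2\) its \emph{size}. The record event
\[A_t:=\Big\{X_{n_t}>\max_{i\in\cC_t}X_i\Big\}\]
has probability \(1/c_t\) by symmetry. We write
\[R_t:=\sum_{s\le t}\ind(A_s),\qquad I_t:=\EE R_t=\sum_{s\le t}\frac1{c_s},\]
and say that the strong law holds if \(R_t/I_t\to1\) a.s. A system is \emph{nested} if \(\cC_t\subseteq\cC_{t+1}\) for all \(t\). It is \emph{compatible} if\\
\((a1)\) \(\cC_t\subsetneq\cC_{t+1}\) for all \(t\), and\\
\((a2)\) \(n_t\in\cC_{t+1}\) for all \(t\).\\
Theorem~2 of Ganesan (2018) is the strong law for compatible systems with \(I_t\to\infty\). Our first result takes the place of independence.

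\begin{Theorem}\label{thm_cx}
Let \(T\) be a finite nonempty set of tests in any system, let \(R:=\sum_{t\in T}\ind(A_t)\) and let \(I:=\EE R\). With \(\{X'_t\}\) an independent copy of \(\{X_i\}\), put
\[R^*:=\sum_{t\in T}\ind\big(X'_t>\max(X_1,\ldots,X_{c_t-1})\big),\]
and let \(G\) be geometric on \(\{0,1,\ldots\}\) with mean \(I\). For every convex \(\varphi\),
\begin{equation}\label{cx}
\EE\varphi(R)\le\EE\varphi(R^*)\le\EE\varphi(G).
\end{equation}
Moreover, let \(c_{(1)}\le c_{(2)}\le\cdots\) be the sizes of the tests in \(T\) and let \(H:=\max_r r/c_{(r)}\). For every \(a>0\),
\begin{equation}\label{bern}
\PP(|R-I|\ge a)\le2\exp\left(-\frac{a^2}{8(1+H)(I+a)}\right).
\end{equation}
\end{Theorem}

Neither inequality in~(\ref{cx}) can be improved. The variable \(R^*\) is itself the record count of a system with the given sizes. For \(\lfloor Ic\rfloor\) tests of size \(c\) it converges in law to \(G\) as \(c\to\infty\); this is the law of rare exceedances of Gumbel and von Schelling (1950). For instance, \(\varphi(x)=(1-x)_+\) gives the sharp bound \(\PP(R=0)\le1/(1+I)\) in every system.

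\subsection*{The strong law without compatibility}
Suppose \(I_t\to\infty\). For \(j\ge0\) define the block \(T_j:=\{t:2^j\le I_t<2^{j+1}\}\). It contains at least \(2^j\) tests, since \(c_t\ge2\). Rank these by size, breaking ties by time, and let \(c_{j,1}\le c_{j,2}\le\cdots\) be their sizes. For \(0<\epsilon<1\) set
\[Q_j(\epsilon):=\min_{\epsilon2^j\le r\le\#T_j}\frac{2^jc_{j,r}}{r}.\]

\begin{Theorem}\label{thm_gen}
Let \(c_t\ge2\) be integers with \(I_t\to\infty\). If
\begin{equation}\label{crit}
\sum_{j}e^{-\epsilon Q_j(\epsilon)}<\infty\quad\text{for every }0<\epsilon<1,
\end{equation}
then the strong law holds in every system with sizes \(\{c_t\}\). Otherwise there is a system with these sizes in which \(\PP(R_t/I_t\to1)=0\).
\end{Theorem}

For monotone sizes the criterion simplifies, and every nested system is a worst case.

\begin{Theorem}\label{thm_mon}
Let \(2\le c_1\le c_2\le\cdots\) be integers with \(I_t\to\infty\), and let \(q_t:=c_tI_t/t\). If
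\begin{equation}\label{crit2}
\sum_t\frac{e^{-\epsilon q_t}}{t}<\infty\quad\text{for every }\epsilon>0,
\end{equation}
then the strong law holds in every system with sizes \(\{c_t\}\). Otherwise \(\PP(R_t/I_t\to1)=0\) in every nested system with these sizes.
\end{Theorem}

\begin{Corollary}\label{cor}
\((i)\) The strong law holds in every system with distinct sizes and \(I_t\to\infty\).\\
\((ii)\) Let \(\beta>0\) and let \(\{c_t\}\) be nondecreasing with \(c_t\asymp t^{1-1/(\log\log t)^\beta}\) as \(t\to\infty\). If \(\beta>1\), the strong law holds in every system with these sizes. If \(\beta\le1\), it fails in every nested system with these sizes.
\end{Corollary}

Thus \((a2)\) is not needed for the strong law, and \((a1)\) is needed only through the sizes it produces. Condition \((a2)\) alone does not suffice: for \(n_t=t+2\) and \(\cC_t=\{1,t+1\}\), the ratio \(R_t/I_t\) converges to a nonconstant function of \(X_1\).

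\subsection*{Envelopes for arbitrary sizes}
Even when the strong law fails, \(R_t\) cannot stray far from \(I_t\). Below, \(\psi\) is any nondecreasing function from \([1,\infty)\) to \([1,\infty)\).

\begin{Theorem}\label{thm_env}
\((i)\) If \(\int_1^\infty e^{-\psi(x)}\frac{dx}{x}<\infty\), then in every system with \(I_t\to\infty\), a.s.\ \(R_t<I_t\psi(I_t)\) for all large \(t\). If the integral diverges, then a.s.\ \(R_t>I_t\psi(I_t)\) infinitely often in the nested system
\begin{equation}\label{ex_up}
n_t=t+1,\qquad\cC_t=\{1,\ldots,d_t\},\qquad d_t=\lceil t^{1/\log\log t}\rceil,
\end{equation}
where we take \(d_t=1\) for \(t<16\).\\
\((ii)\) If \(\int_1^\infty\frac{dx}{x\psi(x)}<\infty\), then in every system with \(I_t\to\infty\), a.s.\ \(R_t>I_t/\psi(I_t)\) for all large \(t\). There is a system with \(n_t=t+1\) and \(I_t\to\infty\) such that, whenever the integral diverges, a.s.\ \(R_t<I_t/\psi(I_t)\) infinitely often.
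\end{Theorem}

In particular, every system with \(I_t\to\infty\) has infinitely many records a.s., and for each \(\epsilon>0\) it eventually satisfies
\[\frac{1}{\log I_t\,(\log\log I_t)^{1+\epsilon}}<\frac{R_t}{I_t}<\log\log I_t+(1+\epsilon)\log\log\log I_t.\]
Each inequality fails for some system when \(\epsilon=0\).

Apart from Ganesan (2018), the closest earlier work we know concerns sums of successive minima (Grenander (1965), Ghosh, Babu and Mukhopadhyay (1975)). Such sums include the compensator of \(R_t\) in a nested system with \(c_t=t+1\). He and Borovkov (2019) prove limit theorems for record indicators in a different model, with thresholds and total comparisons. Several of our tools are borrowed. Lemma~\ref{lem_re} is the standard rearrangement inequality behind supermodular comparisons (Tchen (1980)), and we combine it with the shifting operation of Erd\H{o}s, Ko and Rado (1961). The blocking in~(\ref{crit}) follows Prokhorov's treatment of the strong law for independent summands. Lemma~\ref{lem_bc} is a variant of the Robbins--Siegmund criterion for partial maxima; see Klass (1985) and H\"usler (1985).

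The rest of the paper contains the proofs. Section~\ref{pfs1} treats Theorem~\ref{thm_cx}, Section~\ref{pfs2} treats Theorems~\ref{thm_gen} and~\ref{thm_mon} and Corollary~\ref{cor}, and Section~\ref{pfs3} treats Theorem~\ref{thm_env}.

\section{Proof of Theorem~\ref{thm_cx}}\label{pfs1}
We work with the uniform variables \(U_i:=1-F(X_i)\) and \(U'_t:=1-F(X'_t)\). Put
\[p_t:=\min_{i\in\cC_t}U_i,\qquad M(d):=\min(U_1,\ldots,U_d),\qquad M(0):=1,\]
so that \(A_t=\{U_{n_t}<p_t\}\) a.s. Write \(Y\le_{cx}Z\) if \(\EE\varphi(Y)\le\EE\varphi(Z)\) for all convex \(\varphi\). For nonnegative variables with equal finite means, it suffices to check this for \(\varphi(x)=(x-a)_+\), \(a\ge0\). We have \(\EE\,cM(c-1)=1\) and
\begin{equation}\label{stop}
\EE\big(cM(c-1)-a\big)_+=(1-a/c)_+^{c}\le e^{-a}\qquad(a\ge0).
\end{equation}
Therefore \(cM(c-1)\le_{cx}\xi\), where \(\xi\) is exponential with mean one.

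\begin{Lemma}\label{lem_re}
Let \(V,V'\) be i.i.d., let \(f,g\) be bounded and monotone, and let \(h=h(V,V')\) be bounded and symmetric. If \(f\) and \(g\) are monotone in the same direction, then
\[f(V)+g(V')+h\le_{cx}f(V)+g(V)+h.\]
If they are monotone in opposite directions, the reverse order holds.
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_re}}: For convex \(\varphi\), the expression
\[\varphi(a+b+h)+\varphi(a'+b'+h)-\varphi(a+b'+h)-\varphi(a'+b+h)\]
is nonnegative if \((a-a')(b-b')\ge0\) and nonpositive if \((a-a')(b-b')\le0\). Substitute \(a=f(V)\), \(a'=f(V')\), \(b=g(V)\), \(b'=g(V')\), take expectations and use the symmetry in \(V,V'\).\qed

\medskip
\emph{Proof of~(\ref{cx})}: We first decouple. For one \(t\in T\) at a time, replace the summand \(\ind(U_{n_t}<p_t)\) of \(R\) by \(\ind(U'_t<p_t)\). Given all the variables other than \(U_{n_t}\) and \(U'_t\), the summand being replaced is nonincreasing in \(U_{n_t}\). Every other summand is nondecreasing in \(U_{n_t}\), which enters it only through a comparison set. By Lemma~\ref{lem_re}, each replacement increases the sum in convex order. Hence
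\[R\le_{cx}\sum_{t\in T}\ind(U'_t<p_t).\]

Next we shift the sets. Fix \(i<j\) and replace \(j\) by \(i\) in every set that contains \(j\) but not \(i\). Given all the variables other than \(U_i\) and \(U_j\), the decoupled sum has the form
\[f(U_i)+g(U_j)+h(\min(U_i,U_j)).\]
Here \(f\) collects the sets containing \(i\) but not \(j\), and \(g\) collects those containing \(j\) but not \(i\). Both are nondecreasing. The shift turns \(g(U_j)\) into \(g(U_i)\), so by Lemma~\ref{lem_re} it increases the sum in convex order. A shift that changes some set preserves the sizes and lowers the total of all elements of all the sets. After finitely many shifts every set is an initial segment, and so \(R\le_{cx}R^*\).

Finally, let \(\Lambda^*:=\sum_{t\in T}M(c_t-1)\). Given \(\{U_i\}\), the count \(R^*\) is a sum of independent Bernoulli variables with total mean \(\Lambda^*\). A Bernoulli variable is dominated in convex order by the Poisson variable of the same mean, and this order is preserved by independent sums. For \(\varphi(x)=(x-a)_+\) we thus get \(\EE\varphi(R^*)\le\EE\Phi(\Lambda^*)\), where \(\Phi(\lambda):=\EE\varphi(\mathrm{Poi}(\lambda))\). The function \(\Phi\) is convex, since \(\Phi''(\lambda)\) is the expectation of a second difference of \(\varphi\). By Jensen's inequality and~(\ref{stop}),
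\[\EE\Phi(\Lambda^*)\le\sum_{t\in T}\frac1{c_tI}\,\EE\Phi\big(Ic_tM(c_t-1)\big)\le\EE\Phi(I\xi)=\EE\varphi(G),\]
because a Poisson variable with random mean \(I\xi\) has the law of \(G\).\qed

\medskip
\emph{Proof of~(\ref{bern})}: We show that, for \(\theta>-1\) with \(\theta H<1\),
\begin{equation}\label{mgf}
\EE(1+\theta)^R\le\exp\left(\frac{\theta I}{1-\theta H}\right).
\end{equation}
By~(\ref{cx}), the left side is at most \(\EE\prod_{t\in T}(1+\theta M(c_t-1))\le\EE e^{\theta\Lambda^*}\). For integers \(x\ge1\) put
\[Z_x:=M(x-1)-M(x),\qquad N(x):=\#\{t\in T:c_t\le x\},\qquad S_k:=\sum_{x\le k}N(x)Z_x.\]
Since \(M(c-1)=\sum_{x\ge c}Z_x\) a.s., we have \(S_k\uparrow\Lambda^*\le\#T\).

The vector \(\big((U_i-M(k))/(1-M(k))\big)_{i\le k}\) is independent of \(M(k)\). Therefore \(S_k=(1-M(k))W\), where \(W\ge0\), \(M(k)\) and \(U_{k+1}\) are independent, and
\[S_{k+1}=(1-M(k))W+N(k+1)\big(M(k)-U_{k+1}\big)_+.\]
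Given \(W\) and \(U_{k+1}\), the two terms are monotone in \(M(k)\) in opposite directions. Lemma~\ref{lem_re} gives \(\EE e^{\theta S_{k+1}}\le\EE e^{\theta S_k}\,\EE e^{\theta N(k+1)Z_{k+1}}\), and hence
\begin{equation}\label{prod}
\EE e^{\theta\Lambda^*}\le\prod_{x\ge1}\EE e^{\theta N(x)Z_x}.
\end{equation}
For \(0\le a\le1\) we have \(\PP(Z_x>a)=\int_0^{1-a}(1-a-u)^{x-1}du=(1-a)^x/x\). So the law of \(Z_x\) is a mixture of the law of \(M(x)\), with weight \(1/x\), and a point mass at zero. Let \(h_x:=N(x)/(x+1)\le H\). Using \((x+1)M(x)\le_{cx}\xi\) we get, for either sign of \(\theta\),
\[\EE e^{\theta N(x)Z_x}\le1+\frac1x\cdot\frac{\theta h_x}{1-\theta h_x}\le\exp\left(\frac{h_x}{x}\cdot\frac{\theta}{1-\theta H}\right).\]
Since \(\sum_xh_x/x=\sum_{t\in T}\sum_{x\ge c_t}\frac1{x(x+1)}=I\), relation~(\ref{prod}) proves~(\ref{mgf}).

Now take \(\theta=a/(4(1+H)(I+a))\). By~(\ref{mgf}), \(\EE(1\pm\theta)^R\le\exp(\pm\theta I+2HI\theta^2)\). Also \(\log(1+\theta)\ge\theta-\theta^2\) and \(-\log(1-\theta)\le\theta+\theta^2\). Markov's inequality therefore bounds each of \(\PP(R\ge I+a)\) and \(\PP(R\le I-a)\) by \(\exp(-a\theta+2(1+H)(I+a)\theta^2)\), which gives~(\ref{bern}).\qed

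\section{Proof of Theorems~\ref{thm_gen} and~\ref{thm_mon} and Corollary~\ref{cor}}\label{pfs2}
For a finite set \(T\) of tests, let \(R(T)\), \(I(T)\) and \(\Lambda(T)\) be the sums over \(t\in T\) of \(\ind(A_t)\), \(1/c_t\) and \(p_t\), respectively. Put \(\Lambda_t:=\sum_{s\le t}p_s\).

The variables \(\ind(A_t)-p_t\) are martingale differences for the filtration \(\sigma(U_i:i\le n_t)\), with variances at most \(1/c_t\). Also \(\sum_tc_t^{-1}I_t^{-4/3}<\infty\). If \(I_t\to\infty\), the martingale convergence theorem and Kronecker's lemma give
\begin{equation}\label{mart}
R_t-\Lambda_t=o(I_t^{2/3})\quad\text{a.s.}
\end{equation}
We may therefore replace \(R_t\) by \(\Lambda_t\) in the strong law. Our lower bounds rest on the next two lemmas.

\begin{Lemma}\label{lem_sh}
Suppose that \(r\) of the tests in \(T\) have their comparison sets inside a common set \(\mathcal B\) with \(\#\mathcal B\le c\). For \(0<u\le1/2\) and any real \(b\),
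\[\PP\left(\Lambda(T)\ge b+\frac{ur}4\right)\ge e^{-2uc}\left(\frac13-\PP(\Lambda(T)<b)\right).\]
\end{Lemma}

\emph{Proof of Lemma~\ref{lem_sh}}: The event that \(U_i>u\) for all \(i\in\mathcal B\) has probability at least \((1-u)^c\ge e^{-2uc}\). Conditioning on it has the same effect on the law as replacing \(U_i\) by \(u+(1-u)U_i\) for \(i\in\mathcal B\). This replacement decreases no \(p_t\), and it adds \(u(1-p_t)\) to \(p_t\) for each of the \(r\) given tests. The sum of \(p_t\) over these tests has mean at most \(r/2\), so it is below \(3r/4\) with probability at least \(1/3\). In that case the replacement adds at least \(ur/4\) to \(\Lambda(T)\).\qed

\begin{Lemma}\label{lem_bc}
Let \(D_1<D_2<\cdots\) be positive integers and let \(1\le y_k\to\infty\). Suppose that \(D_j/D_k\le e^{-(k-j)/y_k}\) for all \(j<k\) and that \(\sum_ke^{-y_k}=\infty\). Then a.s.\ \(M(D_k)>1-e^{-y_k/D_k}\) for infinitely many \(k\).
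\end{Lemma}

\emph{Proof of Lemma~\ref{lem_bc}}: The event \(E_k\) in question has probability \(e^{-y_k}\). Let \(j<k\) and \(m=k-j\). Using only the variables with indices in \((D_j,D_k]\) for \(E_k\), we get
\[\PP(E_k\mid E_j)\le\exp\big(-y_k(1-e^{-m/y_k})\big).\]
If \(m\ge y_k^2\), this is at most \(\PP(E_k)\exp(y_ke^{-y_k})\), and the last factor tends to one as \(k\to\infty\). If \(m<y_k^2\), it is at most \(e^{-\min(y_k,m)/2}\le e^{-\sqrt m/2}\). With \(\sigma_n:=\sum_{k\le n}\PP(E_k)\to\infty\), it follows that
\[\sum_{j,k\le n}\PP(E_j\cap E_k)\le(1+o(1))\sigma_n^2+O(\sigma_n).\]
By Kochen and Stone (1964), the probability that infinitely many \(E_k\) occur is at least \(\limsup_n\sigma_n^2/\sum_{j,k\le n}\PP(E_j\cap E_k)\), which equals one.\qed

\medskip
\emph{Proof of Theorem~\ref{thm_gen}}: Note that \(|I(T_j)-2^j|\le1/2\) and that \(Q_j(\epsilon)\) is nondecreasing in \(\epsilon\).

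Suppose~(\ref{crit}) holds, and let \(\epsilon=1/m\) for an integer \(m\ge2\). For \(0\le i\le m\) put
\[P_{j,i}:=\{t\in T_j:I_t<2^j(1+i\epsilon)\}.\]
Remove from \(P_{j,i}\) the tests whose rank in \(T_j\) is below \(\epsilon2^j\). This changes \(R(P_{j,i})-I(P_{j,i})\) by at most \(\epsilon2^j\). The remaining set, if nonempty, has \(H\le2^j/Q_j(\epsilon)\). Applying~(\ref{bern}) to it with \(a=\epsilon2^j\), so that \(I+a\le2^{j+1}\), gives
\[\PP\big(|R(P_{j,i})-I(P_{j,i})|>2\epsilon2^j\big)\le2\exp\left(-\frac{\epsilon^2}{32}\min\big(2^j,Q_j(\epsilon)\big)\right).\]
This is summable in \(j\), by~(\ref{crit}) with \(\epsilon^2/32\) in place of \(\epsilon\). So a.s.\ none of these events occurs for large \(j\). Consecutive sets \(P_{j,i}\) differ in mean by at most \(\epsilon2^j+1\). By monotonicity, every initial segment \(P\) of \(T_j\) then satisfies \(|R(P)-I(P)|\le3\epsilon2^j+1\). Summing over the blocks gives \(\limsup_t|R_t/I_t-1|\le6\epsilon\) a.s., and \(\epsilon\) is arbitrarily small.

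Suppose now that the series in~(\ref{crit}) diverges for some \(\epsilon\). We build a system block by block, treating the tests with \(I_t<1\) as one more block. For each block, reserve \(\max(c_t-1)\) fresh indices, the maximum being over the block, and place the tested indices of the block after them. Let \(\cC_t\) consist of the first \(c_t-1\) indices reserved for its block.

The blocks are independent, so the event \(\{R_t/I_t\to1\}\) has probability zero or one. Assume that it has probability one. By~(\ref{mart}), the independent variables \(Y_j:=2^{-j}(\Lambda(T_j)-I(T_j))\) tend to zero a.s. Let \(r\) attain the minimum in \(Q_j(\epsilon)\). Apply Lemma~\ref{lem_sh} to the \(r\) tests of lowest rank in \(T_j\), with
\[c=c_{j,r},\qquad u=\frac{\epsilon2^j}{2r}\le\frac12,\qquad b=I(T_j)-\frac{\epsilon2^j}{16}.\]
For all large \(j\) we obtain
\[\PP\left(Y_j\ge\frac\epsilon{16}\right)\ge e^{-\epsilon Q_j(\epsilon)}\left(\frac13-\PP\left(Y_j<-\frac\epsilon{16}\right)\right)\ge\frac14e^{-\epsilon Q_j(\epsilon)}.\]
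The second Borel--Cantelli lemma now contradicts \(Y_j\to0\).\qed

\medskip
\emph{Proof of Theorem~\ref{thm_mon}}: Since \(c_t\) is nondecreasing, for \(t/2<s\le t\) we have
\begin{equation}\label{half}
q_s\le2q_t\quad\text{and}\quad I_s\ge\frac stI_t>\frac{I_t}2.
\end{equation}
Suppose~(\ref{crit2}) holds. The test \(t\) of rank \(r\) in \(T_j\) satisfies \(t\ge r\) and \(2^j>I_t/2\). Hence \(Q_j(\epsilon)\ge q_{t_j}/2\) for some \(t_j\in T_j\), and~(\ref{half}) gives
\[e^{-\epsilon Q_j(\epsilon)}\le2\sum_{t_j/2<s\le t_j}\frac{e^{-\epsilon q_s/4}}s.\]
By~(\ref{half}) again, for \(j\ge1\) the range of summation lies in \(T_{j-1}\cup T_j\). So~(\ref{crit}) holds and Theorem~\ref{thm_gen} applies.

Conversely, take a nested system and suppose that the series in~(\ref{crit2}) diverges for some \(\epsilon\), which we may take in \((0,1)\). After listing the elements of \(\bigcup_t\cC_t\) in order of first appearance, we may write \(p_t=M(c_t-1)\). If \(c_t=c\) for all large \(t\), then \(\Lambda_t/I_t\to cM(c-1)\), which a.s.\ differs from one. So let \(c_t\to\infty\). Any finite set of variables a.s.\ affects only finitely many \(p_t\), and so \(\{\Lambda_t/I_t\to1\}\) is a tail event up to a null set. We assume that it has probability one and derive a contradiction.

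Apply Lemma~\ref{lem_sh} with \(T=\{1,\ldots,t\}\), \(r=t\), \(c=c_t\), \(u=I_t/t\) and \(b=7I_t/8\). This gives
\[o(1)=\PP(\Lambda_t\ge9I_t/8)\ge e^{-2q_t}\left(\tfrac13-o(1)\right),\]
so \(q_t\to\infty\). Consequently \(I_{2t}-I_t\le t/c_t=I_t/q_t=o(I_t)\). Write \(D_k:=c_{2^k}-1\) and \(v_k:=q_{2^k}\). Then a.s.
\begin{equation}\label{small}
2^{k-1}M(D_k)\le\Lambda_{2^k}-\Lambda_{2^{k-1}}=o(I_{2^k}).
\end{equation}

Since \(q_s\ge v_k/2\) for \(2^k\le s<2^{k+1}\), we have \(\sum_ke^{-\epsilon v_k/2}=\infty\). We thin this series so that Lemma~\ref{lem_bc} applies. The sets \(K_i:=\{k:2^i\le D_k<2^{i+1}\}\) are finite. For nonempty \(K_i\), let \(k(i)\) be its largest element and put \(y_i:=\epsilon v_{k(i)}/4\). For large \(k\) we have \(I_{2^{k+1}}\le\frac43I_{2^k}\). Hence, for large \(i\) and \(k\in K_i\),
\[v_k\ge\tfrac12\left(\tfrac32\right)^{k(i)-k}v_{k(i)},\qquad\text{so that}\qquad\sum_{k\in K_i}e^{-\epsilon v_k/2}=O(e^{-y_i}).\]
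Thus \(\sum_ie^{-y_i}\) diverges, and it diverges over the even \(i\) or over the odd \(i\). Along such a subsequence \(D_{k(i)}\) at least doubles at each step, and \(y_i\to\infty\). Lemma~\ref{lem_bc} applies after dropping finitely many terms. Since \(v_k/D_k\ge I_{2^k}/2^k\), it shows that a.s., for infinitely many \(k\),
\[M(D_k)>1-\exp\left(-\frac{\epsilon I_{2^k}}{4\cdot2^k}\right)\ge\frac{\epsilon I_{2^k}}{8\cdot2^k}.\]
This contradicts~(\ref{small}).\qed

\medskip
\emph{Proof of Corollary~\ref{cor}}: If the sizes are distinct, then \(c_{j,r}\ge r\) and so \(Q_j(\epsilon)\ge2^j\). This proves \((i)\). For \((ii)\), let \(\omega(x):=x/(\log x)^\beta\), so that \(\omega'(x)\sim(\log x)^{-\beta}\). By l'H\^opital's rule,
\[I_t\asymp\int_{3}^{\log t}e^{\omega(x)}dx\sim e^{\omega(\log t)}(\log\log t)^\beta.\]
Hence \(I_t\to\infty\) and \(q_t\asymp(\log\log t)^\beta\). So~(\ref{crit2}) holds if and only if \(\int_3^\infty e^{-\epsilon(\log x)^\beta}dx<\infty\) for all \(\epsilon>0\), that is, if and only if \(\beta>1\).\qed

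\section{Proof of Theorem~\ref{thm_env}}\label{pfs3}
Both examples use the following consequence of Cauchy's condensation test:
\begin{equation}\label{cond}
\text{if \(a_k\ge0\) is nonincreasing and \(\textstyle\sum a_k=\infty\), then \(\textstyle\sum\min(a_k,1/k)=\infty\).}
\end{equation}

\emph{Proof of \((i)\), convergent case}: For \(s\) with \(I_{s-1}\ge1\), put
\[W_s:=\left(p_s-\frac{\psi(I_s)-1}{c_s}\right)_+.\]
By~(\ref{stop}), \(\EE W_s\le e^{1-\psi(I_s)}/c_s\). Since \(I_s-I_{s-1}=1/c_s\),
\[\sum_s\frac{\EE W_s}{I_s}\le e\int_1^\infty e^{-\psi(x)}\frac{dx}x<\infty.\]
Kronecker's lemma gives \(\sum_{s\le t}W_s=o(I_t)\) a.s. Therefore \(\Lambda_t\le(\psi(I_t)-1)I_t+o(I_t)\), and~(\ref{mart}) completes the proof.\qed

\medskip
\emph{Proof of \((i)\), divergent case}: Consider the system~(\ref{ex_up}), for which \(I_t\to\infty\). Put \(\omega(x):=x/\log x\), so that \(d_t=\lceil e^{\omega(\log t)}\rceil\). Let \(t\) be large and let \(a:=1/\log\log\sqrt t\). On \([\log\sqrt t,\log t]\) we have \(\omega'\le a\), and so \(1/c_s\le e^{-\omega(\log t)}(t/s)^a\) for \(\sqrt t\le s\le t\). Summing,
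\[I_t\le\sqrt t+\frac{te^{-\omega(\log t)}}{1-a}=\frac t{d_t}\left(1+\frac{1+o(1)}{\log\log t}\right).\]
As \(\Lambda_t\ge tM(d_t)\), for all large \(t\) we get
\begin{equation}\label{ratio}
\frac{\Lambda_t}{I_t}\ge\left(1-\frac2{\log\log t}\right)d_tM(d_t).
\end{equation}

Let \(D_k:=d_{3^k}\) and \(y_k:=\max(\psi(3^k),\log k)+7\). Divergence of the integral and~(\ref{cond}) give \(\sum_ke^{-y_k}=\infty\). The sum still diverges over \(K:=\{k:y_k\le2\log k\}\). Since \(\log(D_k/D_{k-1})\sim\log3/\log k\), for all large \(j<k\) we have
\[D_j/D_k\le e^{-(k-j)/\log k}\le e^{-(k-j)/y_k}.\]
This hypothesis of Lemma~\ref{lem_bc} passes to subsequences. So a.s., for infinitely many \(k\in K\),
\[D_kM(D_k)>D_k(1-e^{-y_k/D_k})\ge y_k-\frac{y_k^2}{2D_k}\ge y_k-1.\]
For such \(k\) and \(t=3^k\), we have \(\log\log t\ge\log k\ge y_k/2\), and~(\ref{ratio}) gives
\[\Lambda_t/I_t\ge y_k-5\ge\psi(t)+2\ge\psi(I_t)+2.\]
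By~(\ref{mart}), \(R_t>I_t\psi(I_t)\) infinitely often.\qed

\medskip
\emph{Proof of \((ii)\), convergent case}: For \(x>0\), apply~(\ref{cx}) with \(\varphi(z)=(2x-z)_+/x\). Every atom of \(G\) has mass at most \(1/I_t\), and so
\[\PP(R_t\le x)\le\EE\varphi(G)\le2\,\PP(G<2x)\le\frac{4x+2}{I_t}.\]
If \(t_j\) is the first test of \(T_j\), this gives
\[\PP\left(R_{t_j}\le\frac{2^{j+1}}{\psi(2^j)}\right)\le\frac8{\psi(2^j)}+2^{1-j},\]
which is summable. Thus a.s., for all large \(j\) and all \(t\in T_j\), we have \(R_t\ge R_{t_j}>2^{j+1}/\psi(2^j)>I_t/\psi(I_t)\).\qed

\medskip
\emph{Proof of \((ii)\), divergent case}: We use comparison sets that \emph{shrink} over long stretches, so that one extreme observation suppresses records throughout the preceding part of the stretch. Define a permutation \(\pi\) of \(\{0,1,\ldots\}\) by \(\pi(0)=0\) and
\[\pi(k):=3\cdot2^i-1-k\qquad\text{for }2^i\le k<2^{i+1},\]
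so that \(\pi\) reverses each dyadic interval. Put \(D_k:=2^{\pi(k)}\) and \(n_t=t+1\). Divide the tests into consecutive runs \(k=0,1,\ldots\), where run \(k\) has \(4^k(D_k+1)\) tests, each with comparison set \(\{1,\ldots,D_k\}\). This is a system: for \(k\ge1\) we have \(D_k\le2^{2k-1}\), and run \(k-1\) already contains at least \(2^{2k-1}\) tests. Run \(k\) contributes \(4^k\) to the mean, so its last test \(\tau_k\) satisfies \(4^k\le I_{\tau_k}<4^{k+1}\).

Given \(\psi\) with a divergent integral, let
\[\delta_k:=\min\left(\frac1k,\frac1{6\psi(4^{k+1})}\right).\]
This sequence is nonincreasing, and its sum diverges by~(\ref{cond}). Let \(K\) be the set of \(k\) such that \(\delta_k\ge k^{-2}\) and \(3\cdot2^{i-1}\le k<2^{i+1}\) for some \(i\ge1\). By condensation, \(\sum_{k\in K}\delta_k=\infty\). The events
\[E_k:=\{U_l<\delta_k/D_k\text{ for some }D_k/2<l\le D_k\},\qquad k\in K,\]
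involve disjoint sets of variables, and \(\PP(E_k)\ge1-e^{-\delta_k/2}\ge\delta_k/4\). So a.s.\ infinitely many of them occur.

Suppose \(E_k\) occurs, with \(i\) as in the definition of \(K\). For \(2^i\le j\le k\) we have \(D_j=2^{k-j}D_k\), so every test in run \(j\) has \(p_t<\delta_k/D_k\). Together these runs contribute to \(\Lambda_{\tau_k}\) at most
\[\sum_{j=2^i}^k4^j\cdot2D_j\cdot\frac{\delta_k}{D_k}=2\delta_k\sum_{j=2^i}^k2^{k+j}\le4\delta_k4^k.\]
The contribution of the runs \(j<2^i\) has mean below \(4^{2^i}\). By Markov's inequality and the Borel--Cantelli lemma, a.s.\ it is at most \(2^i4^{2^i}\) for all large \(i\). Since \(2^i\le2k/3\) and \(\delta_k\ge k^{-2}\), this is \(o(\delta_k4^k)\). The error in~(\ref{mart}) at time \(\tau_k\) is also \(o(\delta_k4^k)\). Hence a.s., for infinitely many \(k\),
\[R_{\tau_k}\le5\delta_k4^k<\frac{4^k}{\psi(4^{k+1})}\le\frac{I_{\tau_k}}{\psi(I_{\tau_k})},\]
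as required.\qed

\end{document}
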